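# Unbiased Monte Carlo Evaluation of Functional Integrals with Unbounded Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators for $E\exp(\int_0^T c(t,X(t))\,dt)$ are constructed, where $X$ is a Markov process whose transitions can be simulated and $c$ is measurable. Wagner's exponential moment condition on $|c|$ is shown to be needed only for the positive part of $c$. If $c$ is bounded above and $E\int_0^T|c(t,X(t))|^p\,dt<\infty$ for some $p>1$, a Markov chain of finite mean length gives an estimator with a finite $p$th moment. For $p=2$ it suffices to let the sampling intensity grow like the square of the current weight. Corresponding worst-case lower bounds are proved for all algorithms based on point values of $c$. For nonpositive potentials with a prescribed second moment bound, the worst-case product of variance and mean cost is optimal up to the factor $9/4$.

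## 1. Introduction

Expectations of exponential functionals represent solutions of parabolic equations, likelihoods of diffusion models, and attenuation factors in transport theory. We consider

$$I=I(c)=E\exp\Big(\int_0^T f(t)\,dt\Big),\qquad f(t):=c(t,X(t)).$$

Here $X$ is a measurable Markov process in $R^d$ with $X(0)=0$ and a measurable transition function $P_{\rm tr}(t,x,s,dy)$ that can be simulated. The potential $c$ is a real-valued Borel function. We require $\int f^+<\infty$ a.s. and put $e^{-\infty}=0$. Time integrals without limits extend over $[0,T]$, $D$ denotes variance, and $\chi$ denotes an indicator.

Wagner [14, Proposition 3] constructed unbiased estimators for $I$ under the condition

$$I_a:=E\exp\int|f|<\infty, \tag{1.1}$$

and showed that the least variance in his class is $I_a^2-I^2$. As he noted, (1.1) rules out strongly negative potentials, although these cause no difficulty for the existence of $I$. His simplest estimator, combined with a shift of the potential, is $\prod_i(1+f(t_i)/\gamma)$, where the $t_i$ form a Poisson process of intensity $\gamma$. It is now known as the Poisson estimator [3] or as ratio tracking [12] (cf. also [7]). Its second moment is

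$$E\exp\Big(2\int f+\gamma^{-1}\int f^2\Big), \tag{1.2}$$

which is infinite already for the harmonic oscillator.

Several remedies have been studied. The generalized Poisson estimator [6] uses simulated bounds for $f$ on the whole interval, so $f$ must be bounded along the path and a conditioned process must be simulated. Jourdain and Sbai [9] allow a path-dependent shift and assume the corresponding version of (1.1). In [5] the intensity depends on the time since the last event, and stability follows from uniform moment bounds on the weight factors. In [11] the potential is truncated at a level that is updated progressively, which introduces a bias. Multilevel randomization [10, 13] applies to smooth functions of a mean [4], and hence path by path to our problem. For $c\le0$ it avoids exponential moments, but the variance bounds in [4] require moments of order higher than two.

We prove the following results. None of them assumes continuity or local boundedness of $c$.

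1. Condition (1.1) can be replaced by
$$I_0:=E\exp\int f^+<\infty, \tag{1.3}$$
and the variance bound $I_a^2-I^2$ by an arbitrarily small one. No algorithm is unbiased for all potentials with finite $I$ below a nonnegative, pathwise integrable majorant that violates (1.3).
2. If the intensity of the Poisson estimator is $\gamma\max(1,w^2)$, where $w$ is the current weight, the exponential dependence on $f^2$ in (1.2) becomes linear. For $c\le0$ and $\sigma^2:=TE\int f^2<\infty$, the variance is at most $1/4+\sigma^2/(\gamma T)$, and the mean number of steps is at most $\gamma T+\sigma^2$. With $\gamma T=2\sigma^2$, their product is optimal in the worst case up to the factor $9/4$.
3. For $c$ bounded above and every $p>1$, the condition $E\int|f|^p<\infty$ suffices for a finite $p$th moment at finite mean cost. No weaker tail bound on the values of $|f|$ suffices.

Section 2 represents $I$ by a signed measure (Proposition 1). Section 3 establishes the first result (Propositions 2 and 3). Section 4, the main part of the paper, establishes the other two (Propositions 4–6). Examples are given in Section 5, and restrictions and open questions in Section 6.

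## 2. Basic Properties

Let $Y_n$ be the set of sequences $y=(t_1,x_1;\dots;t_n,x_n)$ with $0<t_1<\dots<t_n\le T$ and $x_i\in R^d$. The set $Y_0$ consists of the empty sequence. On $Y=\bigcup_nY_n$ define a measure $\rho$ by $\rho(Y_0)=1$ and

$$\rho|_{Y_n}(dy)=\prod_{i=1}^nP_{\rm tr}(t_{i-1},x_{i-1},t_i,dx_i)\,dt_i,\qquad (t_0,x_0)=(0,0).$$

Write $c_i=c(t_i,x_i)$. The signed measure of [14] has the density $\prod_ic_i$ with respect to $\rho$. We use a different density. For $v,\lambda\ge0$ put

$$g_v(y)=e^{-vT}\prod_i(c_i+v)^+,\qquad h_v(y)=e^{-vT}\sum_i\chi\{c_i<-v\}\prod_{j\ne i}(c_j+v)^+,$$

$$K_\lambda(y)=g_\lambda(y)-\int_\lambda^\infty h_v(y)\,dv .$$

The last integral is elementary, since $e^{vT}h_v(y)$ is piecewise polynomial in $v$ and vanishes for large $v$. Let

$$I_v=E\exp\int\max(f,-v).$$

Under (1.3), $I_v$ decreases to $I_\infty:=I$ as $v\to\infty$. The following argument is a continuous form of the telescoping device of [10, 13], applied to the truncation level.

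**Proposition 1.** *Suppose that (1.3) holds, and let $\lambda\ge0$. Then*

(i) *$\int_Yg_\lambda\,d\rho=I_\lambda$, and $\int_\lambda^u\int_Yh_v\,d\rho\,dv=I_\lambda-I_u$ for $\lambda\le u\le\infty$;*

(ii) *$d\nu_\lambda:=K_\lambda\,d\rho$ defines a finite signed measure with $\nu_\lambda(Y)=I$;*

(iii) *$|\nu_\lambda|(Y)=2I_\lambda-I$.*

*Proof.* Put $A(v)=\int(f+v)^+$ and $B(v)=\int\chi\{f<-v\}$. By the symmetry of $g_v$ and $h_v$,

$$\int_{Y_n}g_v\,d\rho=e^{-vT}\,\frac{EA(v)^n}{n!},\qquad \int_{Y_{n+1}}h_v\,d\rho=e^{-vT}\,\frac{E[B(v)A(v)^n]}{n!}.$$

Moreover,

$$G(v):=A(v)-vT=\int\max(f,-v)=\int f^+-\int_0^vB(s)\,ds .$$

Summation over $n$ gives $\int_Y g_v\,d\rho=Ee^{G(v)}=I_v$ and $\int_Y h_v\,d\rho=E[B(v)e^{G(v)}]$. Since $\int_\lambda^uB(v)e^{G(v)}dv=e^{G(\lambda)}-e^{G(u)}$, Tonelli's theorem yields (i), and (ii) follows.

If $g_\lambda(y)>0$, then all $c_i>-\lambda$, and so $h_v(y)=0$ for every $v\ge\lambda$. Thus the two terms of $K_\lambda$ have disjoint supports, which proves (iii). ∎

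For comparison, put $Z=\int(f+\lambda)^-$. Wagner's measure with the shift $\lambda$ has total variation $E[e^{G(\lambda)}e^{Z}]$. That of $\nu_\lambda$ is $E[e^{G(\lambda)}(2-e^{-Z})]$, which is strictly smaller unless $Z=0$ a.s.

## 3. Unbiased Estimators

Proposition 1 gives the following strengthening of [14, Proposition 3].

**Proposition 2.** *Suppose that (1.3) holds. Let $\mu$ be a probability measure on $Y$ with $\nu_\lambda\ll\mu$, and let $\xi=d\nu_\lambda/d\mu$. Then*

(i) *$E\xi=I$ and $E|\xi|=2I_\lambda-I$;*

(ii) *$D\xi\ge4I_\lambda(I_\lambda-I)$, with equality if and only if $\mu=|\nu_\lambda|/(2I_\lambda-I)$;*

(iii) *this least variance tends to zero as $\lambda\to\infty$.*

*Proof.* Assertion (i) restates Proposition 1(ii), (iii). Assertion (ii) is the inequality $E\xi^2\ge(E|\xi|)^2$, where equality means that $|\xi|$ is a.s. constant. Assertion (iii) follows from $I_\lambda\downarrow I$. ∎

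For instance, observe $X$ at the points of a Poisson process of intensity $\gamma>0$. Then $\mu|_{Y_n}=e^{-\gamma T}\gamma^n\rho|_{Y_n}$, and

$$\xi_0(y)=e^{\gamma T}\gamma^{-n}K_\lambda(y) \tag{3.1}$$

is unbiased under (1.3) alone. It uses $\gamma T$ values of $c$ on average.

To examine whether (1.3) can be relaxed, fix the process $X$. An *algorithm* is a measurable rule which, given a random seed and the values of $c$ obtained so far, either evaluates $c$ at a further point $(t,x)$ or stops and returns a real number. It may use the law of $X$ in any way and choose the points in any order. Let $\xi(c)$ be its output and $N(c)$ the number of evaluations. It is *unbiased for $c$* if $N(c)<\infty$ a.s., $E|\xi(c)|<\infty$, and $E\xi(c)=I(c)$.

A run *visits* a set if it evaluates $c$ at a point of that set. Time intervals $J$ are identified with $J\times R^d$. If $c'=c$ outside a Borel set $S$, the runs on $c$ and $c'$ with the same seed agree up to their first visit to $S$. We shall use two facts, valid whenever $N(c)<\infty$ a.s.

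(a) *For any $\varepsilon>0$, every interval contains a subinterval that the run on $c$ visits with probability less than $\varepsilon$.* Indeed, the average of this probability over $m$ disjoint subintervals is at most $E\min(N(c),m)/m$, which tends to zero.

(b) *Let $\Phi\ge0$ be a measurable function of $(\xi,N)$, taken to be infinite if the run does not stop, and let $E\Phi(c)>z$. There is an $\varepsilon>0$ such that $E\Phi(c')>z$ whenever $c'$ differs from $c$ only on a set visited with probability at most $\varepsilon$.* Indeed, $E\Phi(c')\ge E\min(\Phi(c),L)-L\varepsilon$ for every $L>0$.

Modifications that a run is unlikely to notice are also the basis of the impossibility results of Jacob and Thiery [8].

**Proposition 3.** *Let $a\ge0$ be a real-valued Borel function with $\int a(t,X(t))\,dt<\infty$ a.s. An algorithm that is unbiased for every $c\le a$ with $I(c)<\infty$ exists if and only if $I(a)<\infty$.*

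*Proof.* If $I(a)<\infty$, use (3.1). Now suppose that $I(a)=\infty$ and that such an algorithm exists. Starting from $\varphi_0=0$ and $a_0=0$, we construct bounded potentials $\psi_k,\varphi_k\le a$ and numbers $a_k,\varepsilon_k>0$. Step $k\ge1$ has three parts.

First choose $a_k\ge\max(k,a_{k-1},\sup|\varphi_{k-1}|)$ so large that, for each $i<k$, the run on $\psi_i$ visits $\{a>a_k\}$ with probability at most $2^{-k-1}\varepsilon_i$. This is possible because $a$ is finite and these runs stop a.s.

Next put $\psi_k=\min(a,L)$ on $\{a>a_k\}$ and $\psi_k=\varphi_{k-1}$ elsewhere. Since $\psi_k\ge\min(a,L)-2a_k$, we can choose $L$ with $I(\psi_k)>k$. Then $E|\xi(\psi_k)|>k$. Let $\varepsilon_k$ be the number supplied by (b) for this inequality.

Finally, by repeated use of (a), choose an interval $J_k\subset(2^{-k}T,2^{1-k}T)$ which, for each $i\le k$, the run on $\psi_i$ visits with probability at most $2^{-k-1}\varepsilon_i$. Put $\varphi_k=\psi_k-L'\chi_{J_k}$, with $L'>0$ so large that $I(\varphi_k)\le1$.

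Each point is modified only finitely often. Hence $c=\lim\varphi_k$ is a real-valued Borel function with $c\le a$. It differs from $\psi_i$ only on a set that the run on $\psi_i$ visits with probability at most $\varepsilon_i$. Therefore $E|\xi(c)|>i$ for every $i$, and the algorithm is not unbiased for $c$.

On the other hand, $c\le\varphi_{k-1}$ on $\{a\le a_k\}$, and $c\le a\le\varphi_{k-1}+2a$ elsewhere. Along the path of $X$ we thus have

$$\int c\le\int\varphi_{k-1}+2\int a\,\chi\{a>a_k\}.$$

The last term tends to zero a.s. Fatou's lemma gives $I(c)\le1$, a contradiction. ∎

## 4. Variance Reduction

The optimal measure in Proposition 2 is not directly available for simulation. We now construct explicit chains for which both the moments and the mean length can be bounded.

A chain starts from $t_0=0$, $x_0=0$, with weight $w_0=1$ and intensity $r_0=\gamma>0$. At step $k$, the increment $t_{k+1}-t_k$ is exponential with parameter $r_k$. If $t_{k+1}>T$, the chain stops with length $N=k$ and returns $w_k$. Otherwise $x_{k+1}$ is drawn from $P_{\rm tr}(t_k,x_k,t_{k+1},\cdot)$ and $c_{k+1}=c(t_{k+1},x_{k+1})$ is evaluated. Then $w_{k+1}$ and $r_{k+1}$ are chosen, possibly at random, so that the conditional mean of $w_{k+1}$ is

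$$w_k(1+c_{k+1}/r_k). \tag{4.1}$$

We write $W(t)=w_k$ and $R(t)=r_k$ for $t_k\le t<t_{k+1}$.

For the analysis we may generate the whole path of $X$ first and put $x_k=X(t_k)$. Indeed, fix the random numbers used in the updates. By Fubini's theorem, in both constructions the first $n$ points have the density $\prod_{k<n}r_ke^{-r_k(t_{k+1}-t_k)}$ with respect to $\rho|_{Y_n}$. Let $E_f$ denote expectation with the path fixed.

Fix a path with $\int|f|<\infty$ and a horizon $t\le T$. Put

$$F(t)=\int_0^tf,\qquad \tau_k=\min(t_k,t),\qquad M_k=W(\tau_k)e^{-F(\tau_k)}.$$

Let $E_k$ denote expectation given the path and the first $k$ steps. On $\{t_k<t\}$, with $q(s)=e^{-r_k(s-t_k)}$, we obtain from (4.1)

$$E_kM_{k+1}=w_k\Big[q(t)e^{-F(t)}+\int_{t_k}^t(r_k+f)\,q\,e^{-F}ds\Big]=M_k. \tag{4.2}$$

For any measurable $\psi\ge0$ we also have

$$E_k\big[\psi(t_{k+1})\chi\{t_{k+1}\le t\}\big]=\int_{t_k}^tr_k\,q\,\psi\,ds=E_k\int_{\tau_k}^{\tau_{k+1}}R\,\psi\,ds. \tag{4.3}$$

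In particular,

$$E_f\min(N,n)=E_f\int_0^{\min(t_n,T)}R(s)\,ds. \tag{4.4}$$

Our first rule is

$$w_{k+1}=w_k(1+c_{k+1}/r_k),\qquad r_{k+1}=\gamma\max(1,w_{k+1}^2). \tag{4.5}$$

Denote its output by $\xi_1$. It coincides with the Poisson estimator as long as the weight stays in $[-1,1]$.

**Proposition 4.** *Suppose that $\int f^2<\infty$ a.s., and put*

$$Q(t)=\int_0^tf(s)^2e^{2(F(t)-F(s))}ds,\qquad \sigma^2=TE\int f^2 .$$

*Then the chain (4.5) stops a.s., and*

(i) *$E_f\xi_1=e^{F(T)}$ and $E_f\xi_1^2\le e^{2F(T)}+Q(T)/\gamma$;*

(ii) *$E_fN\le\int(\gamma+\gamma e^{2F(t)}+Q(t))\,dt$;*

(iii) *if $\sigma<\infty$ and, for a constant $\Gamma$,*

$$E\big[e^{2(F(t)-F(s))}\,\big|\,X(s)\big]\le\Gamma\quad\text{a.s.},\qquad 0\le s\le t\le T, \tag{4.6}$$

*then $E\xi_1=I$, $E\xi_1^2\le\Gamma(1+\sigma^2/(\gamma T))$, and $EN\le\gamma T+\Gamma(\gamma T+\sigma^2)$;*

(iv) *if $\sigma<\infty$ and $c\le0$, then $E\xi_1=I$,*

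$$D\xi_1\le\frac14+\frac{\sigma^2}{\gamma T},\qquad EN\le\gamma T+\sigma^2 .$$

*Proof.* The calculation in (4.2), applied to the square, gives

$$E_kM_{k+1}^2=w_k^2\Big[q(t)e^{-2F(t)}+\int_{t_k}^t\Big(r_k+2f+\frac{f^2}{r_k}\Big)q\,e^{-2F}ds\Big]=M_k^2+E_k\int_{\tau_k}^{\tau_{k+1}}\frac{W^2}{R}f^2e^{-2F}ds .$$

Rule (4.5) ensures that $W^2/R\le1/\gamma$. Summing over $k$, we find

$$E_fM_n^2\le1+\frac1\gamma\int_0^tf^2e^{-2F}ds\qquad\text{for all }n. \tag{4.7}$$

On $\{t<t_n\}$ we have $R(t)\le\gamma(1+e^{2F(t)}M_n^2)$. Hence

$$E_f\big[R(t)\chi\{t<t_n\}\big]\le\gamma+\gamma e^{2F(t)}+Q(t).$$

Integrating over $t$ and letting $n\to\infty$ in (4.4) proves (ii). In particular, $N<\infty$ a.s.

Now take $t=T$. By (4.2) and (4.7), $(M_n)$ is a martingale bounded in $L^2$. It equals $\xi_1e^{-F(T)}$ for $n>N$, which proves (i). Conditioning on $X(s)$ in the definition of $Q$ shows that (4.6) implies $EQ(t)\le\Gamma\sigma^2/T$. It also implies $Ee^{2F(t)}\le\Gamma$. This proves (iii).

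If $c\le0$, then (4.6) holds with $\Gamma=1$. Moreover, $0\le e^{F(T)}\le1$ and $Q(T)\le\int f^2$, so (i) gives the variance bound in (iv). Finally, $w_{k+1}^2\le w_k^2+w_k^2c_{k+1}^2/r_k^2$, and therefore $r_{k+1}\le r_k+c_{k+1}^2/r_k$. By (4.3), $E_fR(t)\le\gamma+\int_0^tf^2$. The bound for $EN$ now follows from (4.4). ∎

Condition (4.6) holds whenever $c$ is bounded above. For the Wiener process it also holds if $c(t,x)\le U(x)$, where $U\ge0$ is in the Kato class, that is,

$$\lim_{t\to0}\,\sup_xE\int_0^tU(x+X(s))\,ds=0.$$

In that case Khas'minskii's lemma gives $\sup_xE\exp(2\int U(x+X(s))\,ds)<\infty$ (cf. [1]).

We turn to moments of arbitrary order $p>1$. Let $c\le0$ and $V=-f$. The case $c\le b$ reduces to this one by subtracting $b$ and multiplying the output by $e^{bT}$. The second rule combines the classical devices of thinning and Russian roulette with a sequence of levels. Put

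$$v_j=\gamma\,2^{j^2},\qquad \Lambda_j=j!\,v_j,\qquad \ell(v)=\min\{j\ge0:v\le v_j\}.$$

The chain starts at level $0$, and its intensity at level $j$ is $\Lambda_j$. Suppose that it has level $j$ and weight $w$ and observes the value $v=-c_{k+1}$.

- If $v\le\Lambda_j$, it keeps its level and weight with probability $1-v/\Lambda_j$.
- If $v>\Lambda_j$, it is *promoted* to level $\ell(v)$ and weight $w'=-\operatorname{sgn}(w)\,v/(\gamma j!)$ with probability $\pi=|w|(v/\Lambda_j-1)/|w'|$.

With the remaining probability the chain is absorbed and returns $0$. We put $W=R=0$ after absorption.

By induction, $|w|\le v_j/\gamma$ at level $j$, so that $\pi\le|w|\gamma j!/\Lambda_j\le1$. A promotion strictly raises the level, and (4.1) holds in both cases. Denote the output by $\xi_2$. The rule does not depend on $p$.

**Proposition 5.** *For every $p>1$ there is a constant $C_p$, depending only on $p$, with the following property. If $c\le0$ and $S_p:=\gamma^{1-p}E\int|f|^p<\infty$, then*

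(i) *$E|\xi_2|^p\le1+C_pS_p$;*

(ii) *$EN\le\gamma T(1+C_pS_p)$;*

(iii) *$E\xi_2=I$.*

*Proof.* Fix a path with $\int V^p<\infty$. Put

$$m_j(t)=E_f\big[|W(t)|\,\chi\{\text{the chain is at level } j \text{ at time } t\}\big].$$

By (4.3), the mean number of promotions from level $j$ during $ds$ is

$$m_j(s)\,(V(s)-\Lambda_j)\,\frac{\gamma j!}{V(s)}\,ds \tag{4.8}$$

where $V(s)>\Lambda_j$, and zero elsewhere. The chain leaves level $l$, by absorption or promotion, at the rate $\min(V,\Lambda_l)$. It enters that level at most once, and its weight is constant while it stays there. Thus, for $l\ge1$,

$$m_l(t)=\sum_{j<l}\int_0^t\chi\{\ell(V(s))=l\}\,m_j(s)\,(V(s)-\Lambda_j)^+\exp\Big(-\int_s^t\min(V,\Lambda_l)\Big)ds .$$

If $\ell(V(s))=l$, then $(V(s)-\Lambda_j)^+\le V(s)=\min(V(s),\Lambda_l)$. Moreover,

$$\int_0^t\min(V(s),\Lambda_l)\exp\Big(-\int_s^t\min(V,\Lambda_l)\Big)ds\le1.$$

Consequently $\sup_tm_l(t)\le\sum_{j<l}\sup_tm_j(t)$. Since $m_0\le1$, we obtain $m_j\le2^j$ for all $j$, whatever the path. Hence (4.8) is at most

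$$\gamma\,2^jj!\,\chi\{V(s)>\Lambda_j\}\,ds. \tag{4.9}$$

The absolute weight can increase only at a promotion. Summing $|w'|^p$ over all promotions and using (4.9), we get

$$E_f\sup_t|W(t)|^p\le1+\gamma^{1-p}\sum_{j\ge0}2^j(j!)^{1-p}\int V^p. \tag{4.10}$$

Summing the new intensities in the same way, and writing $l=\ell(V(s))$, we get

$$E_f\sup_tR(t)\le\gamma+\gamma\int\chi\{V>\gamma\}\,\Lambda_l\sum_{j<l}2^jj!\,ds\le\gamma+\gamma^2\int\chi\{V>\gamma\}\,2^{l^2+l}(l!)^2\,ds .$$

On $\{V>\gamma\}$ we have $V/\gamma>2^{(l-1)^2}$. Because $p>1$, the constant

$$C_p=\max\Big\{\sum_{j\ge0}2^j(j!)^{1-p},\ \sup_{l\ge1}2^{l^2+l-p(l-1)^2}(l!)^2\Big\}$$

is finite, and $E_f\sup_tR(t)\le\gamma(1+C_p\gamma^{1-p}\int V^p)$. Now (4.4) gives (ii), so the chain stops a.s., and (4.10) gives (i).

The martingale (4.2) with $t=T$ is dominated by $e^{\int V}\sup_t|W(t)|$, which is $E_f$-integrable by (4.10). Thus $E_f\xi_2=e^{F(T)}$. Together with (i), this proves (iii). ∎

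The next proposition shows that the moment assumptions cannot be weakened, even for the general algorithms of Section 3. Its proof uses randomly placed bumps, a technique that goes back to Bakhvalov [2]. Lebesgue measure is denoted by $|\cdot|$.

**Proposition 6.** *Let the process $X$ and an algorithm be given.*

(i) *Let $p>1$, and let $u\ge0$ be a real-valued Borel function on $[0,T]$ with $\int u^p=\infty$. There is a potential $c(t,x)=-V(t)\le0$ with*

$$|\{V>z\}|\le|\{u>z\}|\qquad\text{for all }z\ge0 \tag{4.11}$$

*for which the algorithm is not unbiased, or $E|\xi|^p=\infty$, or $EN=\infty$.*

(ii) *Let $\sigma,n,\Delta$ be positive numbers. Suppose that the algorithm is unbiased, with $EN\le n$ and $D\xi\le\Delta$, for all $c\le0$ with $TE\int f^2\le\sigma^2$. Then $n\Delta\ge\sigma^2$. The estimator $\xi_1$ with $\gamma T=2\sigma^2$ satisfies these requirements with $n\Delta=\frac94\sigma^2$.*

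*Proof.* (i) Suppose that, for every $V$ satisfying (4.11), the algorithm is unbiased and $\Psi(V):=E(|\xi|^p+N)$ is finite. For $k\ge1$ put

$$\delta_k=\min\big(2^{-kp},\,|\{2^{k+1}\le u<2^{k+2}\}|\big).$$

Then $\sum_k2^{kp}\delta_k=\infty$, whereas $\beta:=\exp(-\sum_k2^k\delta_k)>0$.

Call $V$ *admissible* if it is everywhere finite and has the form $\sum_k2^k\chi_{B_k}$, where $k$ runs over some set of indices and $B_k$ is an interval of length $\delta_k$. Then $I(-V)\ge\beta$. If $V(t)>z$, then $t\in B_k$ for some $k$ with $2^{k+1}>z$. Hence admissible functions satisfy (4.11).

*Claim.* Let $V_0$ be an admissible finite sum, $J$ an interval, and $L>0$. One can add finitely many terms, with new indices and with $B_k\subset J$, so that $\Psi>L$.

Suppose not. Take a finite set $\mathcal K$ of unused indices with $0<\delta_k\le|J|$. The sum $S=\sum_{k\in\mathcal K}2^{kp}\delta_k$ can be made arbitrarily large. For $k\in\mathcal K$, choose $B_k$ uniformly among $n_k\ge|J|/(2\delta_k)$ disjoint subintervals of $J$ of length $\delta_k$, and choose $\eta_k$ uniformly in $\{0,1\}$. All choices are independent. Run the algorithm on $-V$, where

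$$V=V_0+\sum_{k\in\mathcal K}\eta_k2^k\chi_{B_k}.$$

With expectations taken over these choices as well, $E|\xi|^p\le L$ and $EN\le L$.

Let $H_k$ be the event that the run visits $B_k$. Changing $\eta_k$ does not affect $H_k$, and outside $H_k$ it does not affect $\xi$. Given $\eta_k=0$, the run is independent of $B_k$. Therefore

$$P(H_k)\le E(N\mid\eta_k=0)/n_k\le4L\delta_k/|J| .$$

Changing $\eta_k$ from $1$ to $0$ increases $I(-V)$ by at least $\beta2^k\delta_k$. By unbiasedness,

$$\tfrac12\beta2^k\delta_k\le E[\xi(1-2\eta_k)]=E[\xi(1-2\eta_k)\chi_{H_k}]\le E[|\xi|\chi_{H_k}].$$

Multiply by $2^{k(p-1)}$ and sum over $\mathcal K$. The sum $\sum_k2^{k(p-1)}\chi_{H_k}$ is at most $b=(1-2^{1-p})^{-1}$ times its largest term. Hölder's inequality thus gives

$$\tfrac12\beta S\le bL^{1/p}\Big(\sum_{k\in\mathcal K}2^{kp}P(H_k)\Big)^{1-1/p}\le bL^{1/p}\big(4LS/|J|\big)^{1-1/p}.$$

This is false for large $S$, and the claim is proved.

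Now start from $V_0=0$ and $J_0=(0,T)$. Given $V_{m-1}$ and $J_{m-1}$, apply the claim in the open left half of $J_{m-1}$ to obtain $V_m$ with $\Psi(V_m)>m$. By (a) and (b), the right half contains an interval $J_m$ such that $\Psi>m$ for every function that agrees with $V_m$ outside $J_m$. The successive additions have disjoint supports, so $V=\lim V_m$ is admissible. It agrees with $V_m$ outside $J_m$ for each $m$. Hence $\Psi(V)=\infty$, a contradiction.

(ii) Divide $[0,T]$ into $m$ equal intervals. For one of them, say $J$, the event $H$ that the run on the zero potential visits $J$ has probability at most $n/m$. The potential $c=-\sigma\sqrt m\,T^{-1}\chi_J$ belongs to the class considered. With $\theta=1-e^{-\sigma/\sqrt m}$, the Cauchy–Schwarz inequality gives

$$\theta=E[(\xi(0)-\xi(c))\chi_H]\le\sqrt{n/m}\,\Big(\|(\xi(0)-1)\chi_H\|_{L^2}+\sqrt\Delta+\theta\Big).$$

Multiply by $\sqrt m$ and let $m\to\infty$. The norm tends to zero because $\xi(0)\in L^2$ and $P(H)\to0$. Thus $\sigma\le\sqrt{n\Delta}$. The last assertion follows from Proposition 4(iv), which gives $n=3\sigma^2$ and $\Delta=3/4$. ∎

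## 5. Examples

We take $T=1$ throughout this section.

**Example 1.** Let $X$ be the standard Wiener process in $R$ and $c(x)=-x^4$. Since $\int X^4\ge(\int X)^4$ and $\int X$ is Gaussian, (1.1) fails after every constant shift of $c$. However, $\sigma^2=\int105\,t^4\,dt=21$. Thus $\xi_1$ is unbiased, with $D\xi_1\le1/4+21/\gamma$ and $EN\le\gamma+21$.

Now subtract from $c$ the function $\sum_{k\ge1}2^{-k}|x-z_k|^{-1/3}$, where $(z_k)$ is dense in $R$. On the null set where the series diverges, replace it by zero. Since $\sup_zE|X(t)-z|^{-2/3}\le Ct^{-1/3}$, Minkowski's inequality shows that $\sigma$ remains finite, and Proposition 4(iv) applies. Here $f$ is a.s. unbounded on every time interval, so the pathwise bounds required in [6] do not exist.

**Example 2.** The second example of [14] has $c(x)=x^2$ and a Wiener process with variance $t/2$. The second moment (1.2) is infinite for every $\gamma$. By the Cameron–Martin formula,

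$$E\exp\Big(\theta\int X^2\Big)=(\cos\sqrt\theta)^{-1/2},\qquad 0\le\theta<\pi^2/4 .$$

We have $Q(t)\le e^{2F(1)}\int X^4$ and $2<\pi^2/4$. Hölder's inequality and Proposition 4(i), (ii) therefore show that $\xi_1$ is unbiased with finite variance and finite mean length.

**Example 3.** Let $X$ be the standard Wiener process in $R^d$ and $c(x)=-|x-z|^{-\alpha}$, where $z\ne0$, $\alpha>2$, and $c(z):=0$. For $\alpha\ge d$ even $E\int|f|$ is infinite. Proposition 2 nevertheless gives finite variance at finite mean length.

Fix $\lambda>0$ and observe $X$ at Poisson times with a random intensity. With probability $1/2$ the intensity equals $\lambda$, and otherwise it has the density $2\lambda^2v^{-3}$ on $(\lambda,\infty)$. The mean length is $3\lambda/2$, and on $Y_n$

$$\frac{d\mu}{d\rho}=\frac12e^{-\lambda}\lambda^n+\lambda^2\int_\lambda^\infty e^{-v}v^{n-3}dv .$$

We have $g_\lambda\le e^{-\lambda}\lambda^n$. Also $h_v\le e^{-v}v^{n-1}$, because at most one term of $h_v$ is nonzero. The Cauchy–Schwarz inequality in $v$ and Proposition 1(i) give

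$$E\xi^2\le2I_\lambda+\lambda^{-2}\int_\lambda^\infty v^2\,(-dI_v). \tag{5.1}$$

Put $\varepsilon=v^{-1/\alpha}$ and let $v$ be so large that $2\varepsilon<|z|$. Only paths that come within $\varepsilon$ of $z$ contribute to $I_v-I$. After first reaching the sphere $|x-z|=2\varepsilon$, such a path must move a distance $\varepsilon$. Until it has done so, $\min(-f,v)\ge3^{-\alpha}v$. The strong Markov property and scaling give

$$I_v-I\le E\exp\big(-3^{-\alpha}v^{1-2/\alpha}\tau\big),$$

where $\tau$ is the exit time of $X$ from the unit ball. Since $1/\tau$ has moments of all orders, this bound decreases faster than any power of $v$. Hence (5.1) is finite.

## 6. Concluding Remarks

The negative part of the potential places no restriction on the existence of an unbiased estimator. For potentials bounded above, a $p$th moment of the potential yields a $p$th moment of the estimator at finite mean cost, and this is best possible in the sense of Proposition 6. All the explicit estimators run forward in time and use only transitions of $X$ and point values of $c$.

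Some restrictions remain. The estimators can take negative values. By (a) and (b), this is unavoidable for an algorithm that is unbiased for all bounded $c\le0$ (cf. [8]). The lower bounds concern the worst case over potentials that may depend on time, so particular potentials can behave better, as in Example 3. The constants $C_p$ are large, and $\xi_1$ is the estimator intended for computation. We have not carried out numerical experiments.

We leave open the exact constant in Proposition 6(ii), which lies between $1$ and $9/4$, and the extension of Proposition 5 to potentials that are unbounded above.

## References

1. M. Aizenman and B. Simon, *Comm. Pure Appl. Math.* **35**, 209 (1982).
2. N. S. Bakhvalov, *Vestnik Moskov. Univ. Ser. Mat. Mekh. Astr. Fiz. Khim.*, No. 4, 3 (1959). [Russian]
3. A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, *J. R. Stat. Soc. B* **68**, 333 (2006).
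4. J. H. Blanchet and P. W. Glynn, Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, *in* Proceedings of the 2015 Winter Simulation Conference.
5. P. Fearnhead, K. Łatuszyński, G. O. Roberts, and G. Sermaidis, arXiv:1712.06201 (2017).
6. P. Fearnhead, O. Papaspiliopoulos, and G. O. Roberts, *J. R. Stat. Soc. B* **70**, 755 (2008).
7. M. Galtier *et al.*, *J. Quant. Spectrosc. Radiat. Transfer* **125**, 57 (2013).
8. P. E. Jacob and A. H. Thiery, *Ann. Statist.* **43**, 769 (2015).
9. B. Jourdain and M. Sbai, *Monte Carlo Methods Appl.* **13**, 135 (2007).
10. D. McLeish, *Monte Carlo Methods Appl.* **17**, 301 (2011).
11. Z. Misso, Y. K. Li, B. Burley, D. Teece, and W. Jarosz, Progressive null-tracking for volumetric rendering, *in* ACM SIGGRAPH 2023 Conference Proceedings.
12. J. Novák, A. Selle, and W. Jarosz, *ACM Trans. Graph.* **33**, Article 179 (2014).
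13. C.-H. Rhee and P. W. Glynn, *Oper. Res.* **63**, 1026 (2015).
14. W. Wagner, *J. Comput. Phys.* **71**, 21 (1987).
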